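\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{thm}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Coarse Grained Parallel Selection\\ with Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization allows a coarse grained computer with $p$ processors to select from $n$ keys in
optimal expected time $\Theta(n/p)$. We ask how many random bits a comparison-based algorithm
needs for this. If $n \ge p^w$ for a constant $w>2$, then
$\log\log p + O(\log\log\log p)$ bits suffice on every connected network. On a linear array or a
mesh of fixed dimension, with $n \ge p^2$ polynomial in $p$, an algorithm that uses $r$ bits has
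expected running time $\Omega(\frac{n}{p}(\log\log p - r))$ on some input. Where both results
apply, the answer is therefore $(1+o(1))\log_2\log_2 p$ bits.
\end{abstract}

\section{Introduction}
The Selection Problem asks for the $k^{th}$ smallest of $n$ keys. Boxer~\cite{Boxer} studies it on
a coarse grained computer with $p$ processors and an arbitrary network, charging for communication
time as well as for computation. He observes that the algorithm of Saukas and Song~\cite{SS99} is
not optimal, and gives an algorithm with optimal expected time $\Theta(n/p)$ for uniformly
distributed keys, assuming $n \ge p^w$ with $w>2$. If keys may only be compared, some randomness is
unavoidable: Plaxton~\cite{Plaxton} proved that deterministic selection takes
$\Omega(\frac np \log\log p)$ time on meshes, trees, hypercubes and other networks of low
expansion. In this paper we ask how much randomness is needed.

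Sampling algorithms such as those of~\cite{FR75,Bader} draw many independent keys. Pairwise
independent sampling~\cite{CG89,KR93} lowers the number of random bits to a logarithmic one, and
we know of no better upper bound. In the other direction, one can simulate all outcomes of the
random bits, so Plaxton's theorem shows that $\log\log\log p - O(1)$ bits are necessary.
Krizanc~\cite{Krizanc} found a tight tradeoff between time and randomness for selection on
parallel comparison trees. In that model any processor may compare any two keys, so the cost of
moving data, which is the obstacle here, does not arise.

We improve both bounds exponentially. Theorem~\ref{lower} shows that on linear arrays and meshes,
for $n\ge p^2$ polynomial in $p$, a comparison-based algorithm with $r$ random bits needs
$\Omega(\frac np(\log\log p - r))$ expected time. Theorem~\ref{upper} shows that on any connected
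network, for $n \ge p^w$ with $w>2$, expected time $\Theta(n/p)$ is attained with
$\log\log p + 3\log\log\log p + O(1)$ bits. Together they give a sharp threshold
(Corollary~\ref{threshold}). It also follows that the expected time in~\cite{Boxer} can be
achieved when only $O(\log\log p)$ keys, in known positions, are random and the others are fixed
arbitrarily (Corollary~\ref{fewkeys}).

\section{Preliminaries}
\subsection{Model of Computation}
We use the {\em coarse grained multicomputer} $CGM(n,p)$ of~\cite{DFR96}, with time measured as
in~\cite{Boxer}. Its $p$ processors are joined by a connected network, and each has room for
$\Theta(n/p)$ items. In one step a processor can compare two keys in its memory or operate on
integers of $O(\log n)$ bits, and it can send one key or $O(\log n)$ bits to a neighbor. Our lower
bound holds even if a processor can use all of its links at once and has unlimited memory and
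free integer computation.

An algorithm is {\em comparison-based} if it does nothing with keys except copy, send and compare
them. Each key carries a {\em name}, its initial position. Names break ties, so we may assume that
the keys are distinct.

An algorithm {\em uses $r$ random bits} if it is deterministic once all processors are given a
{\em seed}, drawn uniformly from $2^r$ possibilities. It must be correct for every seed. Its
{\em expected running time} is the maximum, over all inputs, of the average running time over all
seeds.

\subsection{Terminology and notation}
We write $m=n/p$. Every processor starts with $m$ keys and knows $n$, $p$ and $k$. The size of a
set $X$ is $\#X$, and $\rank(x)$ is the number of keys that are at most $x$. The median is the
key of rank $\lceil n/2\rceil$. Logarithms are to base $2$, and $p$ is always assumed to be
sufficiently large.

A network is {\em $\alpha$-separable} if it contains at least $p^\alpha$ disjoint sets of
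processors, called {\em modules}, of a common size $s$, such that at most $sp^{-\alpha}$ links
leave each module. A mesh of fixed dimension $d$ and side $p^{1/d}$ is $\frac1{3d}$-separable:
take subcubes of side $\lceil p^{1/(2d)}\rceil$. The linear array is the case $d=1$.

\subsection{Data movement operations}
\begin{thm}
\label{move}
{\rm \cite{BM04}}
On a $CGM(n,p)$ with $n\ge p^2$, one item can be broadcast in $O(p)$ time, and $N=O(m)$ items can
be gathered to one processor in $O(N+p)$ time. $\Box$
\end{thm}

In particular, the rank of a given key can be computed in $O(m)$ time.

\subsection{Deterministic selection}
Linear-time selection, applied recursively at the middle prescribed rank, gives the following.

\begin{thm}
\label{multi}
{\rm \cite{BFPRT}}
One processor can find the keys of $j$ prescribed ranks among $N$ keys, and partition the $N$ keys
at these ranks, in $O(N\log(j+1))$ time. $\Box$
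\end{thm}

\begin{thm}
\label{det}
{\rm \cite{RCY}; see also \cite{PlaxtonThesis}}
Suppose that sorting $p$ keys, broadcasting, and prefix computation on $p$ values each take time
at most $T_s$ on a network. Then deterministic comparison-based selection on that network takes
$O(m\log\log p+T_s\log n)$ time. $\Box$
\end{thm}

By working in one processor we may take $T_s=O(p\log p)$. For $n\ge p^w$ with $w>2$, the bound is
then $O(m\log\log p)$.

\section{Analysis of algorithms with few random bits}
\begin{thm}
\label{lower}
For every $\alpha>0$ there is a $c>0$ with the following property. Suppose the network is
$\alpha$-separable, $n\ge p^2$, and $\log n\le p^{\alpha/4}$. For every comparison-based median
algorithm that uses $r$ random bits, there is an input on which at least half of the seeds take at
least $c\,\frac np(\log\log p-r)$ steps.
\end{thm}

Like Plaxton~\cite{Plaxton}, we force the work into ever smaller sets of poorly connected
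processors. However, the $2^r$ runs together may make too many comparisons for us to treat them as
one deterministic run. We give each seed its own clock instead, and repeatedly move the median by
altering keys that most seeds are about to ignore.

Let $R=2^r$, and let $t$ be the largest integer with $2^{1100t}R\le\frac{\alpha}{4}\log p$. If
$t<1$, then $\log\log p-r$ is at most a constant, and the theorem holds because every run makes at
least $n-1$ comparisons. So assume $t\ge1$. Then $t=\Omega(\log\log p-r)$. Put
\[ a=2^{10}t,\quad B=2^{aR},\quad T=tm,\quad \delta=\lfloor m/2^{a+8}\rfloor,\quad
   L=\lfloor T/\delta\rfloor. \]
Since $m\ge p\ge 2^{a+8}$, we have $L\le t2^{a+9}$, and so $3aRL\le 2^{1100t}R$. Hence
\begin{equation}
\label{sizes}
B^{3L}\le p^{\alpha/4} \quad\mbox{and}\quad T/2\le L\delta\le T.
\end{equation}

\subsection{A family of inputs}
Take a complete $B$-ary tree of depth $L$, with the children of each node numbered
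$0,\ldots,B-1$. Give each node of depth $j$ its own $B^{3(L-j)}$ modules, together with the keys
that start in them. If a node has $N$ keys, then its subtree has at most $2N$ keys, and the
subtree of each child has at most $2N/B^3$. By~(\ref{sizes}), at most half of the modules are used.

Every key of an internal node will get a fixed {\em label} in $\{0,\ldots,B-1\}$, which we regard
as a string of $aR$ bits. An input is then specified by declaring some of these keys
{\em lowered}. The keys in the subtree of an internal node $\nu$ are consecutive in the order, and
consist, for $b=0,\ldots,B-1$ in turn, of
\begin{itemize}
\item the lowered keys of $\nu$ with label $b$, in order of name; then
\item the keys in the subtree of child $b$; then
\item the other keys of $\nu$ with label $b$, in order of name.
\end{itemize}
The keys of a leaf are ordered by name. At least $n/2$ keys lie outside the tree. We place them
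below and above the tree, once and for all, so that when no key is lowered the median is the
largest key in the subtree of child $0$ of the root.

\subsection{Choice of labels}
Let $\nu$ be an internal node with $N$ keys, none of them lowered. A {\em scenario} for $\nu$
consists of a seed and a list of the messages that enter $\nu$, on each link, in each of the first
$T$ steps. In this list a key of $\nu$ is described by its name alone. Any other key is described
by its name, its rank, and its location: below the subtree of $\nu$, above it, or in the subtree
of a specified child. The list has at most $tNp^{-\alpha}$ entries, so the number of scenarios is
\begin{equation}
\label{scen}
2^{O(tNp^{-\alpha}\log n)}=2^{O(tNp^{-3\alpha/4})}.
\end{equation}

A scenario and the labels determine the first $T$ steps of the processors of $\nu$. (We include
scenarios that arise from no input; a processor that has no applicable instruction idles.) We
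simulate these steps one comparison at a time, revealing bits of labels only when they are needed.
This is a random version of the tree adversary of~\cite{BGLY}. To compare two different keys of
$\nu$, we reveal their labels from left to right until they differ or are exhausted. A key in the
subtree of child $b$ is compared with a key of $\nu$ in the same way, as if it had the known label
$b$. Other comparisons reveal nothing. A key of $\nu$ is {\em deep} once at least $a$ of its bits
have been revealed, and {\em exposed} once all of them have been.

\begin{lem}
\label{labels}
The labels can be chosen so that the following hold for every internal node $\nu$ with $N$ keys,
every scenario for $\nu$, every label $b$, and every time $\tau\le T-\delta$.
\begin{enumerate}
\item At least $N/(2B)$ keys of $\nu$ have label $b$.
\item At most $8tN$ bits are revealed in the $T$ steps.
\item At most $N/(64B)$ keys of $\nu$ have label $b$, are not deep at time $\tau$, and are
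      compared in $\nu$ during steps $\tau+1,\ldots,\tau+\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the labels independently and uniformly, and fix $\nu$, the scenario, $b$ and $\tau$. Each
assertion fails with probability $e^{-\Omega(N/B)}$, for the following reasons.
\begin{enumerate}
\item This is a Chernoff bound.
\item Whenever a comparison reaches a position where some bit is still unrevealed, it reveals at
most two bits, and it finds a difference with conditional probability $1/2$. There are at most
$tN$ comparisons, and so at most $tN$ differences. The probability that $4tN$ fair trials give at
most $tN$ successes is at most $e^{-tN/2}$.
\item At most $2\delta N/m\le N/2^{a+7}$ keys are compared during these steps. When a key that was
not deep at time $\tau$ is first compared after time $\tau$, reveal its entire label. Given all
that was revealed earlier, this label is $b$ with probability at most $2^a/B$. The number in
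question is thus dominated by a binomial variable of mean at most $N/(128B)$, and a Chernoff bound
applies.
\end{enumerate}
By~(\ref{sizes}), $N/B\ge Np^{-\alpha/12}$. Since $t\le\log\log p$, this is of larger order than
the exponent in~(\ref{scen}). That exponent also covers the $n^{O(1)}$ choices of $\nu$, $b$ and
$\tau$, because $Np^{-\alpha}\ge1$ in a connected network. A union bound finishes the proof.
\end{proof}

\subsection{The adversary}
\begin{proof}[Proof of Theorem~\ref{lower}]
Fix labels as in Lemma~\ref{labels}. We maintain a current input and a clock $\tau_i$ for each
seed $i$. Let $\nu$ be an internal node with $N$ keys, none lowered. Run each seed $i$ on the
current input for $\tau_i$ steps. Let $X_b$ be the number of keys of $\nu$ with label $b$ that are
exposed in at least one of these runs. Let $Y_b$ be the average, over the runs, of the number of
deep keys with label $b$. Call $b$ {\em quiet} at $\nu$ if $X_b+Y_b\le N/(64B)$. A quiet label
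always exists, since part~2 of the lemma gives
\[ \sum_b (X_b+Y_b)\le R\cdot\frac{8tN}{aR}+\frac{8tN}{a}=\frac N{64}. \]

There are $L$ rounds, numbered from $0$. At the start of round $j$ all clocks are at most
$j\delta$, and we have a node $\nu$ of depth $j$ and a label $b$ such that no key in the subtree of
$\nu$ is lowered, $b$ is quiet at $\nu$, and the median is the largest key in the subtree of child
$b$. For round $0$ we take the root and $b=0$, with no key lowered and all clocks $0$. A round
proceeds as follows.

\begin{itemize}
\item Start with the keys of $\nu$ that have label $b$. There are at least $N/(2B)$ of them.
Discard the $X_b\le N/(64B)$ exposed keys. Discard every key of which a copy leaves $\nu$ within
$T$ steps under some seed. This removes at most $RtNp^{-\alpha}\le N/(64B)$ more, since
$64RtB\le B^2\le p^\alpha$.

\item Say that seed $i$ {\em touches} a key if it compares that key in $\nu$ during steps
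$\tau_i+1,\ldots,\tau_i+\delta$. By part~3 of the lemma, the average seed touches at most
$Y_b+N/(64B)\le N/(32B)$ keys of label $b$. So at most $N/(8B)$ of them are touched by more than
$R/4$ seeds. Discard these as well. At least $N/(4B)$ keys remain.

\item Classify the remaining keys by the set of seeds that touch them. This yields a set $I$ of at
least $3R/4$ seeds and a set $Z$ of at least $2^{-R}N/(4B)\ge 2N/B^3$ remaining keys, such that no
seed in $I$ touches a key in $Z$. Add $\delta$ to the clock of every seed in $I$.

\item Lowering any subset of $Z$ changes no run up to its new clock. Otherwise, consider the first
comparison in a run whose outcome changes. It compares some $x\in Z$ with another key of $\nu$ of
label $b$, or with a key in the subtree of child $b$. Since $x$ does not leave $\nu$, the
comparison is made in $\nu$, and it exposes $x$. But $x$ was not exposed by the old clock, and it
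is not touched by a seed whose clock has advanced.

\item Let $\nu'$ be child $b$ of $\nu$. Each key of $Z$ that we lower increases all ranks in the
subtree of $\nu'$ by one, and this subtree has at most $\#Z$ keys. We can therefore make any of
them the median. If $j+1<L$, choose a label $b'$ that is quiet at $\nu'$ for the new clocks. Lower
keys of $Z$ so that the median becomes the largest key in the subtree of child $b'$ of $\nu'$. The
runs are unchanged up to their clocks, so $b'$ is still quiet, and round $j+1$ can begin with
$\nu'$ and $b'$.
\end{itemize}

In the last round, lowering no key of $Z$ and lowering one key of $Z$ give different medians, while
every run is the same up to its clock. Hence no seed has produced its answer by its clock. The
final clocks are at most $L\delta$ and have average at least $\frac34L\delta$. So at least half of
them are at least $L\delta/2\ge tm/4$.
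\end{proof}

\section{An expected-optimal selection algorithm}
\begin{thm}
\label{upper}
Fix $w>2$ and let $n\ge p^w$. On any connected network, the Selection Problem has a
comparison-based solution that uses $\log\log p+3\log\log\log p+O(1)$ random bits and has expected
running time $\Theta(n/p)$. Its worst case running time is $O(\frac np\log\log p)$.
\end{thm}

As in~\cite{FR75}, we use samples to confine the answer to a narrow interval, but our seed is too
short to choose a sufficiently accurate sample directly. It only chooses a part of the data to be
read closely. From that part we learn which samples are inaccurate there, and we construct a sample
that ``beats'' all of them. Two samples cannot beat each other. So two seeds can be misled at
comparable scales only if one of them has read none of the data on which the other's sample is
inaccurate. Thus the seed has only to {\em hit} a small set, rather than estimate its size, and
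hitting is much cheaper.

The last fact reflects the gap between dispersers and extractors~\cite{RT00}. Taking a long seed
from the input goes back at least to~\cite{GW02}. Our beating relation is an algebraic analogue of
the tournaments of~\cite{Erdos}, and we use it in the manner of hat-guessing
strategies~\cite{HT08}.

Notation in this section is independent of Section~3. Let $\beta>0$ be a small constant, let
$\lambda=\lceil\log p\rceil$, and let $h=\lceil\log^2\lambda\rceil$. Let $R$, $K$ and $E$ be the
least powers of $2$ such that
\[ R\ge\lambda\log^3\lambda,\qquad K\ge\lambda^2,\qquad E\ge p^\beta. \]
There will be $R$ seeds, which gives the stated number of bits. For large $p$ we have $E\ge R$ and
$E\ge640K$. Put
\[ \varepsilon=E^{-2},\qquad d=60\log E,\qquad C=R^28^{d-1},\qquad \Gamma=128\,CKE^2, \]
\[ \ell=2K^2/\varepsilon^3,\qquad D=\ell\,\Gamma^2,\qquad q=2D\ell\,\Gamma/\varepsilon,\qquad
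   M=Cq^3. \]
The numbers $C,\Gamma,\ell,D,q,M$ are powers of $2$ of size $E^{O(1)}$. Here and below, the
exponent in $E^{O(1)}$ is an absolute constant. Since $m\ge p^{w-1}$, we can choose $\beta$ so
small that every cost of the form $pE^{O(1)}$ below is at most $m/\lambda^2$. Arithmetic in the
fields $\F_R$ and $\F_q$ is done with tables built in $E^{O(1)}$ time.

\subsection{Useful facts about sampling}
The next theorem combines the Gabber--Galil graphs, whose nontrivial eigenvalues are at most
$5\sqrt2$ in absolute value, with the hitting property of walks on expanders.

\begin{thm}
\label{walk}
{\rm \cite{GG81,AKS87}; see \cite[Section~8]{HLW}, \cite[Chapter~4]{Vadhan}}
There is an explicit $8$-regular multigraph on $R^2$ vertices in which, for every vertex set of
density $\mu$, at most a fraction $(1-\mu/10)^d$ of the walks with $d$ vertices avoid the set.
$\Box$
\end{thm}

We call these $C$ walks {\em cells}. Identify the seeds with $\F_R$ and the vertices with $\F_R^2$,
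and fix a set of $h$ elements of $\F_R$. A vertex $(a,b)$ {\em serves} the seed $i$ if $ai+b$
belongs to this set. Let $S_i$ be the set of cells that visit a vertex serving $i$.

\begin{lem}
\label{hit}
Each $S_i$ has density $O(1/\log\lambda)$. If $1\le s\le2\log E$ and $W$ is a set of cells of
density at least $4^{-s}$, then $S_i\cap W=\emptyset$ for at most $sR/(2h\log E)$ seeds $i$.
\end{lem}

\begin{proof}
The density of $S_i$ is at most $dh/R$. Let $I$ be the set of seeds with $S_i\cap W=\emptyset$, and
let $x=h\,\#I/R$. A random vertex serves the seeds pairwise independently, so by the second moment
method it serves some member of $I$ with probability at least $x/(1+x)\ge\min\{x,1\}/2$. The walks
in $W$ avoid all such vertices. By Theorem~\ref{walk}, $4^{-s}\le e^{-d\min\{x,1\}/20}$. Hence
$\min\{x,1\}\le28s/d<s/(2\log E)\le1$, and the assertion follows.
\end{proof}

Fix a set $\Omega\subset\F_q$ of size $q/K$. The {\em sample} of a polynomial $f\in\F_q[X]$ is
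\[ \{(x,a,b)\in\F_q^3 \mid af(x)+b\in\Omega\}. \]
It has density $1/K$. For a vector $\varphi:\F_q^3\to[0,1]$, let $\err(f,\varphi)$ be the absolute
difference between the mean of $\varphi$ on this sample and its mean on $\F_q^3$.

A {\em report} is a pair $(U,V)$ of subsets of $\F_q$ with $\#U\le\ell\,\Gamma$ and
$\#V\le q/\Gamma$. It {\em catches} $f$ if $f(0)\in U$ and every root of $f$ in $\F_q$ lies in $V$.
The proof of the next lemma uses Sudan's interpolation method~\cite{Sudan}.

\begin{lem}
\label{report}
Given $E^{O(1)}$ vectors that form a chain in the coordinatewise order, we can compute in
$E^{O(1)}$ time a report that catches every nonzero $f$ of degree at most $D$ such that
$\err(f,\varphi)>3\varepsilon$ for some $\varphi$ in the chain.
\end{lem}

\begin{proof}
Group the vectors by the integer part of $K/\varepsilon$ times their mean. Choose one
representative from each of the at most $2K/\varepsilon$ groups. For two vectors in one group, the
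larger minus the smaller is nonnegative with mean less than $\varepsilon/K$, so its mean on any
sample is less than $\varepsilon$. Thus each $f$ in question has error more than $2\varepsilon$ on
some representative.

For $y\in\F_q$, let $u_y(a,b)$ be $K-1$ if $ay+b\in\Omega$, and $-1$ otherwise. By pairwise
independence these functions are orthogonal under the uniform measure on $\F_q^2$, and they have
squared norm $K-1$. For a representative $\varphi$, put
$\eta(x,y)=\langle u_y,\varphi(x,\cdot,\cdot)\rangle$. Then $|\eta|\le1$, and $\err(f,\varphi)$ is
the absolute value of the mean of $\eta(x,f(x))$ over $x$. Bessel's inequality gives
$\sum_y\eta(x,y)^2\le K$. Let $P$ be the set of pairs $(x,y)$ with $|\eta(x,y)|>\varepsilon$ for
some representative. Then $\#P\le\ell q$, and each $f$ in question has $(x,f(x))\in P$ for more
than $\varepsilon q$ values of $x$.

By linear algebra, find a nonzero polynomial $Q(X,Y)$ that vanishes on $P$ and has degree at most
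$q/\Gamma$ in $X$ and at most $\ell\,\Gamma$ in $Y$. It exists because there are more than
$\ell q$ coefficients. The polynomial $Q(X,f(X))$ has degree at most
$q/\Gamma+D\ell\,\Gamma\le\varepsilon q$, so it is zero. Since $f\ne0$, this remains true after we
remove all factors $X$ and $Y$ from $Q$. Now $Q(0,Y)$ and $Q(X,0)$ are nonzero. Let $U$ and $V$ be
their respective sets of roots. We have $Q(0,f(0))=0$, and $Q(y,0)=Q(y,f(y))=0$ for every root $y$
of $f$. So $(U,V)$ catches $f$.
\end{proof}

Call $f$ {\em admissible} if $\deg f\le D$ and $f(0)\ne0$. Say that $f$ {\em beats} $g$ if
\[ f(g(0))=0 \quad\mbox{and}\quad g(f(0))\ne0. \]
Clearly no two polynomials, equal or not, beat each other.

\begin{lem}
\label{beat}
Let $\tau>0$. Given a list of at most $\min\{pC,\Gamma\tau/2\}$ reports, we can compute in
$pE^{O(1)}$ time an admissible $f$ that beats every admissible $g$ caught by at least $\tau$ of the
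reports.
\end{lem}

\begin{proof}
At most $q/2$ elements lie in $\tau$ or more of the sets $V$. Choose $y\ne0$ that is not one of
them. At most $D$ nonzero elements $u$ lie in $\tau$ or more of the sets $U$. Let
$f=y\prod_u(1-X/u)$, with the product over these elements. If $g$ is as stated, then $g(0)$ is one
of the elements $u$, and $y=f(0)$ is not a root of $g$.
\end{proof}

\subsection{Local operations}
Each processor first adds $m$ dummy keys below all true keys, and between $m$ and $2m$ above them.
After adjusting $m$, $n$ and $k$, we may assume that $M/\varepsilon$ divides $m$ and that
$n/4\le k\le3n/4$.

Each processor $v$ divides its keys, by position, into $M$ {\em columns} of $m/M$ keys. There is
one column for each pair consisting of a cell and an element of $\F_q^3$. This division does not
depend on the seed. For a cell $c$ and a key $x$, let $\varphi_{v,c}(x)$ be the vector that gives,
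for each column of $v$ in cell $c$, the fraction of its keys that are at most $x$.

Under seed $i$, the columns in the cells of $S_i$ are called {\em read}. Each processor partitions
each read column, by rank, into $K$ equal {\em blocks}. The largest key of a block is its
{\em mark}, and the processor sorts its marks. By Theorem~\ref{multi} and Lemma~\ref{hit}, this
preparation takes $O(m\log K/\log\lambda)=O(m)$ time. A {\em fine mark} is a key whose rank within
its column is a multiple of $\varepsilon m/M$; every mark is a fine mark. To {\em refine} a block
is to find its fine marks. Refining $O(M)$ blocks takes $O((m/K)\log E)=O(m/\lambda)$ time.

Let $n_v(x,z)$ be the number of keys of $v$ in the interval $(\min\{x,z\},\max\{x,z\}]$. Note that
$\sum_v n_v(x,z)=|\rank(x)-\rank(z)|$.

\begin{lem}
\label{local}
Given a key $z$, a prepared processor $v$ can compute, in $O(m/\lambda)$ time in all, a report for
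each $c\in S_i$ with the following property. If it does not catch the admissible polynomial $f$,
then for every key $x$,
\[ \err(f,\varphi_{v,c}(x))\le5\varepsilon+\frac{n_v(x,z)}{32m}. \]
\end{lem}

\begin{proof}
Among the marks of $v$, let $z^-$ be the $(65M)^{th}$ largest that is at most $z$, and let $z^+$ be
the $(65M)^{th}$ smallest that exceeds $z$. Use $-\infty$ or $+\infty$ if there are too few marks.
Refine the blocks with marks in $(z^-,z^+]$ and, in each read column, the first block with mark
above $z^+$. These are at most $131M$ blocks.

Define $\psi_c(x)$ like $\varphi_{v,c}(x)$, except that in each column $x$ is first rounded down to
a mark or to one of the fine marks just found (or to $-\infty$). The two vectors differ by at most
$1/K$ in each coordinate, and by at most $\varepsilon$ if $z^-\le x\le z^+$. If $x$ is outside this
range, the interval between $x$ and $z$ contains at least $65M$ marks. Except for the least of
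these in each column, their blocks lie wholly in the interval, so $n_v(x,z)\ge64m/K$. In all cases
\[ \|\varphi_{v,c}(x)-\psi_c(x)\|_\infty\le\varepsilon+\frac{n_v(x,z)}{64m}. \]
The errors of $f$ on the two vectors differ by at most twice this amount. As $x$ varies, the
vectors $\psi_c(x)$ form a chain with $E^{O(1)}$ members, which we list by sorting the known fine
marks. Apply Lemma~\ref{report} to this chain.
\end{proof}

\subsection{Algorithm}
Let $N_0$ be the least power of $2$ that is at least $n$, and let $N_j=N_0/E^j$. Let $A_j$ be the
set of keys with rank in $(k-N_j,k+N_j]$. At the start of phase $j=0,1,\ldots$, all processors know
the endpoints of an interval $J_j$ of keys such that
\begin{equation}
\label{window}
A_{j+1}\subset J_j\subset A_j.
\end{equation}
We take $J_{-1}$ and $J_0$ to consist of all keys. If $N_j\le m$, we count the keys below $J_j$,
gather $J_j$ to processor~1, and finish sequentially in $O(m)$ time. This happens after
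$O(1/\beta)=O(1)$ phases.

Suppose $N_j>m$. Call a processor {\em heavy} if it has more than $m/K$ keys in $J_j$, and
{\em light} otherwise. Call it a {\em reporter} if it has more than $m/K$ keys in $J_{j-1}$. In
$O(m)$ time, every processor determines its status, lists its keys in $J_j$, and counts its keys
below $J_j$. Put
\[ \Delta=N_{j+1}/8, \qquad \tau=\Delta/(4m). \]
The phase makes two searches, for keys with ranks near $\kappa=k-6\Delta$ and $\kappa=k+6\Delta$.

A search uses the following {\em test}, which declares a key $z$ {\em low} or {\em high}. A key
below $J_j$ is low and a key above $J_j$ is high. For $z\in J_j$ we proceed as follows.
\begin{enumerate}
\item Broadcast $z$. Every reporter computes the reports of Lemma~\ref{local}, and these are
gathered to processor~1. There are at most $2KEN_j/m$ reporters, so there are at most
$2CKEN_j/m=\Gamma\tau/2$ reports.
\item Processor~1 computes the polynomial $f$ of Lemma~\ref{beat} and broadcasts it.
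\item Each light processor counts exactly its keys that are at most $z$. Each heavy processor
counts such keys only in the columns indexed by the sample of $f$, in all $C$ cells, and multiplies
the count by $K$. Either computation examines at most $m/K$ keys.
\item Processor~1 gathers and adds the results. It declares $z$ high if the sum exceeds $\kappa$,
and low otherwise.
\end{enumerate}
By Theorem~\ref{move} and the lemmas cited, a test takes $O(m/\lambda)+pE^{O(1)}=O(m/\lambda)$
time.

The {\em candidates} of a search are the fine marks of all read columns, together with every
$\lceil\varepsilon u\rceil^{th}$ smallest of the $u$ keys that each light processor has in $J_j$.
The search runs as follows, with $-\infty$ regarded as low and $+\infty$ as high.
\begin{itemize}
\item The light processors find their candidates of the second kind, in $O(m/\lambda)$ time by
Theorem~\ref{multi}. Gather these keys and all marks to processor~1, and sort them. A binary search
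with the test finds consecutive members $z_1<z_2$ of this list with $z_1$ low and $z_2$ high. This
does not require the test to be monotone.
\item In each read column, the keys strictly between $z_1$ and $z_2$ lie in one block. Refine these
blocks, gather and sort the fine marks between $z_1$ and $z_2$, and continue the binary search. It
ends with a low key and a high key that have no candidate between them. Return the high key.
\end{itemize}
The lists have $pE^{O(1)}$ members, so a search makes $O(\lambda)$ tests and takes $O(m)$ time.

Let $x^-$ and $x^+$ be the results of the two searches, and let $J_{j+1}=(x^-,x^+]$. In $O(m)$ time
we compute the exact ranks of $x^-$ and $x^+$ and check~(\ref{window}) for $j+1$. If the check
fails, we solve the original problem by Theorem~\ref{det}.

The algorithm is therefore always correct. It takes $O(m)$ time if no check fails, and
$O(m\log\log p)$ time in any case.

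\subsection{Expected running time}
Fix the input, a phase $j$, and one of its two values of $\kappa$. We consider only seeds that
reach this phase. Let $H$ be the set of processors with more than $m/K$ keys in $A_j$. This set
does not depend on the seed, and
\begin{equation}
\label{mass}
m\,\#H\le2KN_j=16KE\Delta.
\end{equation}
By~(\ref{window}), under every seed, each heavy processor belongs to $H$ and each member of $H$ is
a reporter.

\begin{lem}
\label{cand}
For all but $R/(2h)$ seeds, some candidate has rank in $(\kappa+\Delta,\kappa+2\Delta]$.
\end{lem}

\begin{proof}
Let $Z\subset J_j$ be the set of the $\Delta$ keys with these ranks. If $Z$ contains no candidate,
then the light processors hold at most $\varepsilon\,\#J_j\le2\varepsilon N_j\le\Delta/2$ of its
keys. So the lemma is immediate unless $H$ holds at least $\Delta/2$ of them, which we now assume.

Call a column of a processor in $H$ {\em rich} if it has at least $\varepsilon m/M$ keys in $Z$.
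A rich column has a fine mark in $Z$. By~(\ref{mass}), the other columns of $H$ hold at most
$16\varepsilon KE\Delta\le\Delta/4$ keys of $Z$. So the rich columns hold at least $\Delta/4$.
By~(\ref{mass}) again, the cells that have a rich column form a set of density at least
$1/(64KE)\ge4^{-\log E}$. Apply Lemma~\ref{hit} with $s=\log E$.
\end{proof}

Call a test {\em misleading} if it declares $z$ high although $\rank(z)\le\kappa-\Delta$, or low
although $\rank(z)\ge\kappa+\Delta$.

\begin{lem}
\label{misled}
Only $O(R/\log\lambda)$ seeds make a misleading test in the search for $\kappa$.
\end{lem}

\begin{proof}
For each such seed $i$, choose one misleading test. Its key $z_i$ lies in $J_j$, since other keys
are classified correctly by~(\ref{window}). Let $f_i$ be its polynomial, and let
$e_i=|\rank(z_i)-\kappa|\ge\Delta$. For a cell $c$, put
\[ F_i(c)=m\sum_{v\in H}\err(f_i,\varphi_{v,c}(z_i)). \]
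The sum computed by the test differs from $\rank(z_i)$ by at least $e_i$, and by at most the mean
of $F_i$ over all cells. It follows that for some integer $s_i\ge1$ the set
\[ W_i=\{c\mid F_i(c)\ge\gamma_i\},\qquad\mbox{where }\gamma_i=2^{s_i-2}e_i, \]
has density at least $4^{-s_i}$. Otherwise the mean of $F_i$ would be at most
$e_i/2+\sum_{s\ge1}2^{s-2}e_i4^{-s}=3e_i/4$. By~(\ref{mass}),
$2^{s_i}e_i=4\gamma_i\le64KE\Delta\le E^2\Delta$. Hence $s_i\le2\log E$ and
\begin{equation}
\label{scales}
I_i=[\log e_i,\ \log e_i+s_i]\subset[\log\Delta,\ \log\Delta+2\log E].
\end{equation}

We claim that {\em if $I_i$ meets $I_{i'}$ and $W_i$ meets $S_{i'}$, then $f_{i'}$ beats $f_i$}.
The first hypothesis gives $e_{i'}\le2^{s_i}e_i$, so
\[ |\rank(z_i)-\rank(z_{i'})|\le e_i+e_{i'}\le8\gamma_i. \]
Let $c\in W_i\cap S_{i'}$. When seed $i'$ tests $z_{i'}$, every processor in $H$ makes a report for
$c$. Let $\rho$ be the number of these reports that catch $f_i$. Every error is at most $1$, so by
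Lemma~\ref{local} and~(\ref{mass}),
\[ \gamma_i\le F_i(c)\le m\rho+5\varepsilon m\,\#H+\frac{|\rank(z_i)-\rank(z_{i'})|}{32}
   \le m\rho+\frac{80K\Delta}{E}+\frac{\gamma_i}4. \]
Since $80K\Delta/E\le\Delta/8\le\gamma_i/4$, we obtain $m\rho\ge\gamma_i/2\ge\Delta/4$. Thus
$\rho\ge\tau$, and Lemma~\ref{beat} proves the claim.

No two polynomials beat each other. Therefore, whenever $I_i$ meets $I_{i'}$, including when
$i=i'$,
\begin{equation}
\label{miss}
W_i\cap S_{i'}=\emptyset\quad\mbox{or}\quad W_{i'}\cap S_i=\emptyset.
\end{equation}

Fix a power of two $\sigma\le2\log E$, and consider the seeds with $\sigma\le s_i<2\sigma$. Each of
their intervals contains a multiple of $\sigma$. By~(\ref{scales}), at most $4(\log E)/\sigma$
multiples can occur. Suppose $g$ of these seeds share one multiple. All $g^2$ ordered pairs of them
satisfy~(\ref{miss}), so Lemma~\ref{hit} gives
\[ g^2\le2g\cdot\frac{2\sigma R}{2h\log E},\qquad\mbox{that is,}\qquad
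   g\le\frac{2\sigma R}{h\log E}. \]
Thus each $\sigma$ accounts for at most $8R/h$ seeds. There are $O(\log\lambda)$ values of
$\sigma$, and $h\ge\log^2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Suppose a search has a candidate as in Lemma~\ref{cand} and makes no misleading test. Its final low
key has rank less than $\kappa+\Delta$, and so lies below that candidate. The key returned is
therefore at most that candidate. Since it is high, its rank lies in
$(\kappa-\Delta,\kappa+2\Delta]$. If this holds for both searches of phase $j$, then
\[ k-7\Delta<\rank(x^-)\le k-4\Delta,\qquad k+5\Delta<\rank(x^+)\le k+8\Delta. \]
As $N_{j+1}=8\Delta$ and $N_{j+2}\le4\Delta$, the check succeeds.

There are $O(1)$ searches. By Lemmas~\ref{cand} and~\ref{misled}, the probability that some check
fails is $O(1/\log\log p)$. The expected running time is thus
\[ O(m)+O\left(\frac1{\log\log p}\right)\cdot O(m\log\log p)=O(m). \]
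This is optimal, since every run makes at least $n-1$ comparisons.
\end{proof}

\begin{cor}
\label{threshold}
Fix $w'\ge w>2$ and $0<\theta<1$, and let $p^w\le n\le p^{w'}$. On a linear array or a mesh of
fixed dimension, the least expected running time of a comparison-based selection algorithm that
uses $r$ random bits is $\Theta(\frac np\log\log p)$ if $r\le(1-\theta)\log\log p$, and
$\Theta(n/p)$ if $r\ge(1+\theta)\log\log p$.
\end{cor}

\begin{proof}
Combine Theorems~\ref{det}, \ref{lower} and~\ref{upper}.
\end{proof}

\begin{cor}
\label{fewkeys}
Let $n\ge p^w$ with $w>2$ fixed, and let $r$ be the number of bits in Theorem~\ref{upper}. Suppose
$2r$ keys, in known positions, are drawn independently from one continuous distribution, and the
other keys are fixed in advance. Then a deterministic algorithm solves the Selection Problem in
expected $\Theta(n/p)$ time on any connected network.
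\end{cor}

\begin{proof}
Gather the random keys and compare them in pairs to obtain a uniform seed. Replace them by dummy
keys larger than all others, so that the resulting input is independent of the seed. Apply
Theorem~\ref{upper} twice to find its keys of ranks $k_1=\max\{1,k-2r\}$ and
$k_2=\min\{k,n-2r\}$. Gather these, the keys between them, and the random keys. A fixed key of
rank below $k_1$ is smaller than the answer, and one of rank above $k_2$ is larger. So the answer
is the $(k-k_1+1)^{th}$ smallest of the $O(r)$ keys gathered.
\end{proof}

\section{Further remarks}
For comparison-based selection on linear arrays and meshes, with $n\ge p^w$ polynomial in $p$ and
$w>2$, we have shown that the number of random bits needed for optimal expected time lies between
$\log\log p-O(1)$ and $\log\log p+3\log\log\log p+O(1)$. We do not know whether the second-order
term can be removed.

The constants in our algorithm are very large, and we do not propose it for practical use. The
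proof of Theorem~\ref{lower} limits the number of bits, and not only the number of keys, that enter
a set of processors. For this reason it does not extend to the hypercube, which is covered by
Plaxton's deterministic bound. It also says nothing about algorithms that use the numerical values
of keys, as the algorithm of~\cite{Boxer} does.

\end{document}
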